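# Smoothed Medians Have Minimax Contamination Sensitivity among M-Estimators in Logistic and Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hobza, Pardo and Vajda applied the $L_1$-method to binary responses smoothed by uniform noise, and their simulations showed good resistance to contamination. We determine how far this resistance can be improved. The responses are $\varepsilon$-contaminated and the regressors are clean. The asymptotic bias is measured in mean total variation and maximized over designs and parameters, and the sensitivity is the upper limit of bias$/\varepsilon$ as $\varepsilon\to0$. In logistic, binomial and Poisson regression, every regular conditionally Fisher-consistent M-estimator whose loss does not depend on $\varepsilon$ is shown to have sensitivity at least 2, whereas sensitivity at most 1 is possible outside this class. The loss need not be convex. The value 2 is attained by a rescaled smoothed median in all these models, and by the original median estimator in the logistic model.

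Two further results concern the logistic model. For linear predictors bounded by $T$, the best worst-case efficiency of an M-estimator with sensitivity at most $\Gamma\ge2$ has exact order $\min\{1,\Gamma^2e^{-T}\}$. Under a tail condition on the loss, the lower bound 2 also survives arbitrary design-dependent weighting.

**Key words:** Logistic regression, Poisson regression, Median estimator, Statistical smoothing, Enhancement, Minimax bias, Robustness.

**AMS Subject Classification:** 62F35, 62J12, 62F12.

## 1 Introduction and basic concepts

This paper is concerned with the smallest bias that an M-estimator can guarantee in a regression with discrete responses. The response distributions are

$$P_t(y)=h(y)e^{ty-b(t)},\qquad y\in\mathcal Y,\quad t\in\mathbb R,\tag{1.1}$$

where $\mathcal Y$ is $\{0,1,2,\dots\}$ or $\{0,1,\dots,y^*\}$ with $y^*\ge1$, $h$ is positive and $b$ is finite on $\mathbb R$. Examples are the binomial and Poisson families and the *logistic model* $P_t=Be(\pi(t))$, where $\pi(t)=e^t/(1+e^t)$. We put

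$$\mu(t)=E_tY,\qquad v(t)=\operatorname{Var}_tY,\qquad \tau(t)=\tfrac12E_t|Y-\mu(t)|,\qquad p(t)=1-P_t(0).$$

A *design* is a compactly supported distribution $Q$ of regressors $x\in\mathbb R^d$ with $\int xx^TdQ$ nonsingular. Given $x$, the response follows the contaminated law

$$q_x=(1-\varepsilon)P_{x^T\beta_0}+\varepsilon G_x.\tag{1.2}$$

To keep expectations finite, we assume that the distributions $G_x$ are concentrated on a common finite subset of $\mathcal Y$. Our upper bounds do not use this restriction. In the logistic model, the choice $G_x=Be(1-\pi(x^T\beta_0))$ is called *flipping*. The error of a fit $\beta$ is

$$\mathrm{MAE}(\beta)=\int\|P_{x^T\beta}-P_{x^T\beta_0}\|\,dQ(x),\tag{1.3}$$

where $\|\cdot\|$ is the total variation distance. In the logistic model this is the mean absolute error of the fitted probabilities.

Let $Z=Y+U$, where $U$ is uniform on $(0,1)$ and independent of $Y$, and let $m(t)$ be the median of $Z$ under $P_t$. For the logistic model, Hobza, Pardo and Vajda (2008) introduced the *Med-estimator*

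$$\widehat\beta_n=\arg\min_\beta\sum_{i=1}^n|Z_i-m(x_i^T\beta)|.\tag{1.4}$$

They also introduced the enhanced *$k$-Med estimator*, which uses $k$ independent smoothings of each response. They proved consistency and asymptotic normality of (1.4) and studied its robustness by simulation, in particular under flipping. Other links and a modified estimator were treated by Hobza, Pardo and Vajda (2012) and by Hobza, Martín and Pardo (2017).

We ask whether a different smoothing, or a different loss altogether, can do better. Consider the minimizers of $\sum_i\rho(Y_i,x_i^T\beta)$, where $\rho(y,t)=-\int_0^t\psi(y,s)\,ds$.

**Definition 1.1** The function $\psi$ is a *regular score* if it satisfies the following conditions.

**(c1)** It is continuous in $t$, and on each compact set of values $t$ we have $|\psi(y,t)|\le C^{1+y}$ for some $C$.

**(c2)** $E_t\psi(Y,t)=0$ for all $t$.

**(c3)** $a(t)\equiv E_t[Y\psi(Y,t)]>0$ for all $t$.

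Its *weight* is $\omega(t)=a(t)/\tau(t)^2$.

Condition (c2) is the conditional Fisher consistency of Künsch et al. (1989). If a criterion involves smoothing, $\rho$ denotes its loss averaged over the noise. Thus all noise distributions and all numbers of copies are covered, provided (c1)–(c3) hold.

In the logistic model $\tau=v$, and (c2) gives $\psi(y,t)=\omega(t)v(t)(y-\pi(t))$. Define $w$ by $w(\pi(t))=\omega(t)$. As a function of the fitted probability $r$, the expected loss under $Be(q)$ has the derivative

$$(r-q)\,w(r).\tag{1.5}$$

This is the usual representation of proper losses (see Reid and Williamson (2010)). With $M(r)=\max\{r,1-r\}$, the estimators compared by Hobza et al. (2008) have the following weights.

| Estimator | $w(r)$ |
|---|---|
| MLE | $[r(1-r)]^{-1}$ |
| Morg, of Morgenthaler (1992) | $[r(1-r)]^{-1/2}$ |
| BY, of Bianco and Yohai (1996), and CH, of Croux and Haesbroeck (2003) | $\varrho'(-\ln r)/r+\varrho'(-\ln(1-r))/(1-r)$ |
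| Med and $k$-Med | $1/[2M(r)^3]$ |

Here $\varrho'(s)=\max\{1-s,0\}$ for BY and $\varrho'(s)=\exp(-\sqrt{\max\{s,1/2\}})$ for CH. For the last row, note that under $Be(r)$ the median of $Z$ is $1+(r-1/2)/M(r)$, with derivative $1/[2M(r)^2]$. The sign of this median minus $Z$ has mean $(r-q)/M(r)$ under $Be(q)$.

**Definition 1.2** Put $L(\beta)=\int E_{q_x}\rho(Y,x^T\beta)\,dQ(x)$. The *maximal bias* $B_\psi(\varepsilon)$ is the supremum of $\limsup_l\mathrm{MAE}(\beta^{(l)})$ over all $d,Q,\beta_0,G$ and all sequences with $L(\beta^{(l)})\to\inf L$. The *sensitivity* is

$$\gamma(\psi)=\limsup_{\varepsilon\downarrow0}B_\psi(\varepsilon)/\varepsilon.$$

**Remark 1.1** As is customary in bias theory, we work with the population criterion $L$. Sequences are used because its minimum need not be attained. For independent regressors drawn from $Q$, the normalized criterion in (1.4) obeys a uniform law of large numbers, since $m$ is bounded and monotone. Its near-minimizers therefore form such a sequence almost surely.

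**Remark 1.2** If $q\ge(1-\varepsilon)P$ and $q\ge(1-\varepsilon)P'$, then summing the pointwise maximum gives $\|P-P'\|\le\varepsilon/(1-\varepsilon)$. Hence the rule that minimizes over $\beta$ the contamination level needed in (1.2) has sensitivity at most 1. This argument is classical (cf. Huber (1964), He and Simpson (1993)).

The closest optimality result for smoothed medians is that of Maronna and Yohai (2019), who showed that they minimize the gross-error sensitivity in one-sample problems on the integers. Martin et al. (1989) studied minimax bias in linear regression with elliptical regressors. Diakonikolas et al. (2026) obtained minimax rates for linear regression with Gaussian regressors and contaminated responses.

For arbitrary designs, Long and Servedio (2010) and Chen et al. (2020) proved lower bounds against *convex* losses, in classification and linear regression respectively. Li et al. (2026) showed that the logarithmic loss can fail over finite classes under small misspecification. We know of no earlier sharp bound for the models (1.1) that is uniform in the design and covers nonconvex losses.

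In Section 2 we prove that $\gamma(\psi)\ge2$ for every regular score. In Section 3 we show that smoothed medians attain this value. Sections 4 and 5 treat the logistic model and determine the limits of enhancement and of weighting. Throughout, the loss does not depend on $\varepsilon$.

## 2 Asymptotic bias

We prove the lower bound in a form that cannot be evaded by selecting a favourable root of the estimating equation.

**Definition 2.1** A model (1.2) *forces the error $r$* if the set $\mathcal B=\{\beta:\mathrm{MAE}(\beta)\le r\}$ contains no stationary point of $L$ and $\inf_{\mathcal B}L>\inf L$.

In this case $B_\psi(\varepsilon)\ge r$. We shall use the elementary relations

$$\|P_s-P_t\|\ge|p(s)-p(t)|,\qquad \|P_s-P_t\|\sim\tau(t)|s-t|\ \text{ as } s\to t,\qquad p'(t)=\mu(t)P_t(0)>0.\tag{2.1}$$

First let $Q$ have masses $Q_j$ at finitely many points $x_j$, and fix $\beta_0$ and $G$. We call this a *finite model*. With $t_j=x_j^T\beta_0$, put

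$$A=\sum_jQ_ja(t_j)x_jx_j^T,\qquad \zeta=A^{-1}\sum_jQ_jx_jE_{G_{x_j}}\psi(Y,t_j),\qquad S=\sum_jQ_j\tau(t_j)|x_j^T\zeta|.$$

**Lemma 2.1** If $0<c<S$, the finite model forces the error $c\varepsilon$ for all small $\varepsilon$. In particular, $S\le\gamma(\psi)$.

**Proof.** By (2.1), for small $\varepsilon$ the set $\mathcal B$ is compact and lies within distance $O(\varepsilon)$ of $\beta_0$. Conditions (c1), (c2) and the mean value theorem give

$$E_t\psi(Y,s)=E_t\psi(Y,s)-E_s\psi(Y,s)=(t-s)(a(t)+o(1))\quad\text{as } s\to t.$$

Hence, uniformly on $\mathcal B$,

$$\nabla L(\beta)=A(\beta-\beta_0-\varepsilon\zeta)+o(\varepsilon).$$

A stationary point in $\mathcal B$ would thus have $\mathrm{MAE}=S\varepsilon+o(\varepsilon)>c\varepsilon$, which is impossible. The minimum of $L$ on $\mathcal B$ is attained at a nonstationary point, so it exceeds $\inf L$. ■

**Lemma 2.2** If $S\le C$ for all finite models with $d=3$ and an intercept, then for all $s,t,y$

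$$|\psi(y,t)|\le8C\,a(t)/\tau(t)\qquad\text{and}\qquad\omega(t)\le64C^2\omega(s).\tag{2.2}$$

**Proof.** For $s\ne t$ take $\beta_0=(0,1,0)^T$ and put mass $1/4$ at each of the points

$$(1,\ s,\ \pm a(s)^{-1/2}),\qquad(1,\ t,\ \pm a(t)^{-1/2}).\tag{2.3}$$

Contaminate the first two points by the value $0$ and the last two by the values $y$ and $y'$. Then $A$ is block diagonal with $A_{33}=1$, and $\zeta_3=\frac14a(t)^{-1/2}[\psi(y,t)-\psi(y',t)]$. The first two points contribute at least $\frac12\omega(s)^{-1/2}|\zeta_3|$ to $S$. Therefore

$$\operatorname{osc}(t)\equiv\sup_{y,y'}|\psi(y,t)-\psi(y',t)|\le8C\sqrt{a(t)\omega(s)}.$$

By (c2), $|\psi(y,t)|\le\operatorname{osc}(t)$, so letting $s\to t$ gives the first inequality. The second follows from $a(t)=E_t[(Y-\mu(t))\psi(Y,t)]\le\tau(t)\operatorname{osc}(t)$. ■

**Lemma 2.3** In the logistic model, suppose that $S$ is bounded over the finite flipping models with $d=3$ and an intercept. Then $\liminf_{s\to-\infty}\omega(s)>0$.

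**Proof.** Suppose that $\omega(s)\to0$ along a sequence $s\to-\infty$. Take $\beta_0=(0,1,0)^T$ and put mass $1/5$ at each of

$$(1,0,0),\quad(1,1,0),\quad(1,2,1),\quad(1,s,\pm a(s)^{-1/2}).$$

Under flipping, $E_{G_{x_j}}\psi(Y,t_j)=-2a(t_j)\sinh t_j$. Let $A_0$ and $r_0$ be the contributions of the first three points to $A$ and to $A\zeta$. Since $a(s)=o(e^{2s})$, the vector $\zeta$ converges to the solution $\zeta^*$ of

$$\bigl(A_0+\operatorname{diag}(0,0,2/5)\bigr)\zeta^*=r_0.$$

If $\zeta_3^*=0$, then $A_0\zeta^*=r_0$. As the first three points are linearly independent, this would give $\zeta_1^*+\zeta_2^*t=-2\sinh t$ for $t=0,1,2$, which is impossible. Thus $\zeta_3^*\neq0$ and $S\ge\frac25|\zeta_3|\,\omega(s)^{-1/2}\to\infty$, a contradiction. ■

The main construction uses rare events. When the true probability is almost zero and the observed frequency is $\varepsilon$, the loss can prefer a fitted value near $2\varepsilon$ to the true one. A log-uniform regressor prevents all but a small part of the design from being fitted in between.

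**Theorem 2.1** Let $\psi$ be a regular score for a family (1.1), and let $0<c<2$. There are arbitrarily small $\varepsilon>0$ for which some model with $d=3$ and an intercept forces the error $c\varepsilon$. Consequently

$$\gamma(\psi)\ge2.$$

In the logistic model the contamination can be taken to be flipping.

**Proof.** (I) If a finite model of the stated kind has $S>c$, we apply Lemma 2.1. Otherwise Lemmas 2.2 and 2.3 give

$$|\psi(y,t)|\le16\,a(t)/\tau(t),\qquad\liminf_{t\to-\infty}\omega(t)>0.\tag{2.4}$$

In the logistic model the first inequality is automatic.

As $t\to-\infty$, each of $P_t(1)$, $\tau(t)$ and $p'(t)$ equals $p(1+O(p))$, where $p=p(t)$. Also $\sum_{y\ge2}yP_t(y)=O(p^2)$. Inserting (2.4) into (c3) and then into (c2), we obtain

$$\psi(1,t)=\frac{a(t)}{p}(1+O(p)),\qquad\psi(0,t)=-a(t)(1+O(p)).$$

Therefore, uniformly over all $q$ and $t$ with $\|q-Be(\varepsilon)\|\le\varepsilon^2$ and $p(t)\le2\varepsilon$,

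$$E_q\psi(Y,t)=\frac{a(t)}{p(t)}\bigl[\varepsilon-p(t)+O(\varepsilon^2)\bigr].\tag{2.5}$$

(II) Choose $z\in(1,2)$ and $\eta\in(0,1/4)$ with $(1-2\eta)(z-4\eta)>c(1+\eta)$. Define $\widetilde w(p(t))=a(t)/[p(t)p'(t)]$. By (2.4), $\liminf_{r\downarrow0}\widetilde w(r)>0$. We claim that there are arbitrarily small $\alpha>0$ with

$$\int_0^{z\alpha}(\alpha-r)\widetilde w(r)\,dr>0,\tag{2.6}$$

the value $+\infty$ being allowed.

If not, $\widetilde w$ is integrable at zero. The function $\Phi(y)=\int_0^y(y-r)\widetilde w(r)\,dr$ then satisfies $\Phi(y)\le(1-1/z)\,y\Phi'(y)$ for all small $y$. Thus $\Phi(y)y^{-z/(z-1)}$ is nondecreasing near zero. Since $z/(z-1)>2$, we get $\Phi(y)=o(y^2)$, contrary to $\liminf\widetilde w>0$.

Take a sufficiently small $\alpha$ satisfying (2.6), put $\varepsilon=(1+\eta)\alpha$, and choose $r_*\in(0,\alpha)$ with

$$\int_{r_*}^{z\alpha}(\alpha-r)\widetilde w(r)\,dr>0.\tag{2.7}$$

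(III) Define $T$ by $p(T)=(z-\eta)\alpha$. The design has mass $\eta$ at each of $(1,0,0)$ and $(1,1,0)$. The remaining mass lies on the segment

$$x=(1,T,u),\quad1\le u\le R,\qquad\text{with density }\frac{1-2\eta}{u\ln R},$$

where $R$ will be chosen last. Let $\beta_0=(0,1,-s_0)^T$, with $s_0>0$ so large that $p(T-s_0)\le\varepsilon^2$. Contaminate by the value $1$, or by flipping in the logistic model. By (2.5), on the segment

$$E_{q_x}\psi(Y,t)\ge\frac{a(t)}{p(t)}\,[\alpha-p(t)]\qquad\text{whenever }p(t)\le z\alpha.\tag{2.8}$$

Write $\beta=(\beta_1,\beta_2,-s)^T$ and $T'=\beta_1+\beta_2T$. If $\mathrm{MAE}(\beta)\le c\varepsilon$, then by (2.1) the pair $(\beta_1,\beta_2)$ lies in the compact set

$$\mathcal C=\{|p(\beta_1)-p(0)|\le2\varepsilon/\eta,\ \ |p(\beta_1+\beta_2)-p(1)|\le2\varepsilon/\eta\}.$$

On $\mathcal C$ we have $T'-T=O(\varepsilon\ln(1/\varepsilon))$. Since $\alpha$ is small, it follows that

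$$(z-2\eta)\alpha\le p(T')\le z\alpha.$$

Fix $K>0$ such that $p(T'-K)\le r_*$ on $\mathcal C$. Neither $\mathcal C$ nor $K$ depends on $R$.

(IV) Let $(\beta_1,\beta_2)\in\mathcal C$ and $s\le2K/R$. For $u\le R/\ln R$ the fitted predictor $T'-su$ is at least $T'-2K/\ln R$. For large $R$ this gives $p(T'-su)\ge(z-3\eta)\alpha$, while the true value is at most $\varepsilon^2\le\eta\alpha$. Hence, for $R$ sufficiently large,

$$\mathrm{MAE}(\beta)\ge(1-2\eta)\Bigl(1-\frac{\ln\ln R}{\ln R}\Bigr)(z-4\eta)\alpha>c\varepsilon.$$

So every point of $\mathcal B=\{\mathrm{MAE}\le c\varepsilon\}$ has $s>2K/R$.

(V) Let $(\beta_1,\beta_2)\in\mathcal C$ and $s\ge K/R$. Only the segment contributes to $\partial L/\partial s$. By (2.8) and the substitution $r=p(T'-su)$,

$$\frac{\partial L}{\partial s}=\frac{1-2\eta}{\ln R}\int_1^RE_{q_x}\psi(Y,T'-su)\,du\ \ge\ \frac{1-2\eta}{s\ln R}\int_{p(T'-sR)}^{p(T'-s)}(\alpha-r)\widetilde w(r)\,dr.$$

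The lower limit is at most $r_*$ and the upper limit is at most $z\alpha$. If the upper limit is at most $\alpha$, the integrand is positive. Otherwise the integral is at least the one in (2.7). In both cases $\partial L/\partial s>0$.

Thus $\mathcal B$ contains no stationary point, and compactness of $\mathcal C$ gives

$$\inf_{\mathcal B}L\ \ge\ \min_{\mathcal C}L(\beta_1,\beta_2,-2K/R)\ >\ \min_{\mathcal C}L(\beta_1,\beta_2,-K/R)\ \ge\ \inf L.\qquad■$$

**Example 2.1** The weights of the MLE and of the Morg- and CH-estimators are unbounded as $r\downarrow0$. By Lemmas 2.1 and 2.2, all three have infinite sensitivity.

## 3 Robustness of medians

We now construct a median estimator that attains the bound in every family (1.1). The function $m$ is continuous and strictly increasing. Put

$$\lambda(t)=\min_cE_t|Y-c|,\qquad\nu(t)=\int_{-\infty}^t\lambda(s)\,ds,\qquad g(z)=\int_{\{s:\,m(s)<z\}}\lambda(s)\,ds.$$

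These integrals are finite. Indeed, $\lambda\le\mu$ is integrable at $-\infty$. At $+\infty$, either $m(s)\to\infty$ or $\lambda\le y^*-\mu$ is integrable.

**Definition 3.1** The *rescaled median estimator* minimizes $\sum_{i=1}^n|g(Z_i)-\nu(x_i^T\beta)|$.

In the logistic model, $g(z)=\ln(2z)$ on $[1/2,1]$, $g(z)=\ln(2/(2-z))$ on $[1,3/2]$, and $g$ is constant on each remaining half-line. Responses were transformed before estimation by Machado and Santos Silva (2005), for jittered counts, and by Valdora and Yohai (2014). The factor $\lambda$ corresponds to the density weighting of efficient median regression (Newey and Powell (1990)).

Since $\nu=g\circ m$, the score of this estimator is

$$\psi^*(y,t)=\lambda(t)\,E\operatorname{sign}(y+U-m(t)).$$

The integer part of $m(t)$ is a median of $Y$, and $\operatorname{sign}(Z-m(t))$ has mean zero. Hence

$$E_t[Y\operatorname{sign}(Z-m(t))]=E_t\bigl|Y-\lfloor m(t)\rfloor\bigr|=\lambda(t).\tag{3.1}$$

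So $\psi^*$ is regular, with $a=\lambda^2$.

**Lemma 3.1** For $t\le s$, both $P_t(Z>m(s))$ and $P_s(Z<m(t))$ are at most $\frac12e^{-(\nu(s)-\nu(t))}$.

**Proof.** Since $Y=\lfloor Z\rfloor$, the conditional mean $E_r(Y\mid Z>z)$ is nondecreasing in $z$. For $r\le s$ we therefore get from (3.1)

$$\frac{d}{dr}\ln P_r(Z>m(s))=E_r(Y\mid Z>m(s))-\mu(r)\ge E_r(Y\mid Z>m(r))-\mu(r)=\lambda(r).$$

Integration over $[t,s]$ gives the first bound. In the same way, $\frac d{dr}\ln P_r(Z<m(t))\le-\lambda(r)$ for $r\ge t$, which gives the second. ■

**Theorem 3.1** In every family (1.1) and for all $0<\varepsilon<1/2$,

$$B_{\psi^*}(\varepsilon)\le\frac{2\varepsilon}{1-2\varepsilon}.$$

Hence $\gamma(\psi^*)=2$, which is the minimum over all regular scores.

**Proof.** Put $\Delta(x)=|\nu(x^T\beta)-\nu(x^T\beta_0)|$. On the scale $\nu$, the expected loss at $x$ has derivative $E_{q_x}\operatorname{sign}(m(t)-Z)$. At distance $r$ from the true value, Lemma 3.1 shows that its outward derivative is at least $(1-\varepsilon)(1-e^{-r})-\varepsilon$. The integral of this bound from $0$ to $\Delta$ is the convex function

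$$H(\Delta)=(1-2\varepsilon)\Delta-(1-\varepsilon)(1-e^{-\Delta}).$$

By Jensen's inequality,

$$L(\beta)-L(\beta_0)\ge\int H(\Delta)\,dQ\ge H\Bigl(\int\Delta\,dQ\Bigr).$$

Since $1-e^{-\Delta}\le\Delta/(1+\Delta/2)$, the function $H$ is positive for $\Delta>2\varepsilon/(1-2\varepsilon)$, and by convexity it increases there. Along a minimizing sequence, therefore, $\limsup\int\Delta\,dQ\le2\varepsilon/(1-2\varepsilon)$.

Finally, $\|P_s-P_t\|\le|\int_t^s\tau(r)\,dr|$. Also $\tau\le\lambda$, because $E|Y-\mu|\le2E|Y-c|$ for every $c$. Hence $\mathrm{MAE}(\beta)\le\int\Delta\,dQ$. The last assertion follows from Theorem 2.1. ■

In the logistic model no rescaling is needed. The next lemma refines the familiar triangle-inequality bound for least squares.

**Lemma 3.2** In the logistic model, let $w$ extend to a positive continuous function on $[0,1]$. Then for every $\kappa>0$

$$\gamma(\psi)\le\max_{0\le r\le1}\frac{[1+\kappa M(r)w(r)]^2}{2\kappa w(r)}.\tag{3.2}$$

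**Proof.** Multiplying $\psi$ by $\kappa$, we may assume $\kappa=1$. Denote the maximum by $C$. Consider a regressor with true probability $r$ and fitted probability $r\pm\Delta$. Its contaminated probability differs from $r$ by at most $\varepsilon M(r)$. By (1.5), the excess $D$ of the expected loss over its value at $r$ satisfies

$$\varepsilon\Delta-D\le\int_0^\Delta\bigl[\varepsilon+(\varepsilon M(r)-y)\,w(r\pm y)\bigr]\,dy.$$

The integrand is negative for $y>\varepsilon(1+1/\min w)$. On the remaining range, replacing $w(r\pm y)$ by $w(r)$ changes the integral by $o(\varepsilon^2)$, uniformly in $r$ and $\Delta$. The positive part of the resulting linear function has integral $\varepsilon^2[1+M(r)w(r)]^2/[2w(r)]$. Integrating over $Q$ gives

$$\varepsilon\,\mathrm{MAE}(\beta)\le L(\beta)-L(\beta_0)+C\varepsilon^2+o(\varepsilon^2)$$

uniformly over all models, which proves (3.2). ■

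**Theorem 3.2** In the logistic model, the Med-estimator and all $k$-Med estimators have sensitivity exactly 2.

**Proof.** For $\kappa=2$ the fraction in (3.2) equals $(1+M^2)^2/(2M)$. It is at most 2 because

$$1+y^2\le2\sqrt y\qquad\text{for }1/2\le y\le1.\tag{3.3}$$

Indeed, (3.3) holds at both endpoints, and $1+y^2-2\sqrt y$ is convex. Theorem 2.1 gives the reverse inequality. ■

**Example 3.1** The minimax score is not unique. With $\kappa=1$, it suffices that $1+Mw\le2\sqrt w$. This holds for least squares, where $w\equiv1$. It also holds for the BY-estimator, whose weight is symmetric about $1/2$. For $r\le1/e$ we have $w=(1+\ln M)/M\in[M,1]$, so (3.3) applies with $y=w$. For $1/e\le r\le1/2$ we have $M\le0.64$ and $0.6\le w\le1.5$, which is again sufficient.

The estimators compared by Hobza et al. (2008) thus fall into two groups, with sensitivities 2 and $\infty$. The same division appears in their Table 4.3 for $\varepsilon=0.05$ and $n=1000$, although that table concerns parameter errors under a single design. The errors there lie between 0.47 and 0.59 in the first group, and between 0.77 and 1.05 in the second.

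## 4 Enhancement

For a Bernoulli sample without regressors, Hobza et al. (2008, Theorem 3.1) proved that the mean squared error of the $k$-enhanced median tends to that of the MLE as $k\to\infty$. They left the theory for regression open. We show that in logistic regression no M-estimator with finite sensitivity can recover efficiency uniformly in the design.

Efficiency is measured in the uncontaminated model by the usual asymptotic covariance matrix $V=A^{-1}\Sigma A^{-1}$ and the Fisher information $\mathcal J$, where

$$A=\int a\,xx^TdQ,\qquad\Sigma=\int\sigma^2xx^TdQ,\qquad\mathcal J=\int v\,xx^TdQ.$$

The functions $a,\sigma^2,v$ are evaluated at $x^T\beta_0$, and $\sigma^2$ is the variance of the score before averaging over any smoothing noise. Thus $\sigma^2\ge a^2/v$, with equality when there is no noise. Let $\mathrm{eff}_T$ be the infimum of $u^T\mathcal J^{-1}u/u^TVu$ over all $u\ne0$ and all $Q,\beta_0$ with $|x^T\beta_0|\le T$ on the support of $Q$.

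**Theorem 4.1** In the logistic model, for all $T>0$ and $\Gamma\ge2$,

$$\min\{1,\Gamma^2v(T)\}\ \le\sup_{\gamma(\psi)\le\Gamma}\mathrm{eff}_T\ \le\ \min\{1,1024\,\Gamma^2v(T)\},$$

where the supremum is over regular scores and $e^{-T}/4\le v(T)\le e^{-T}$.

**Proof.** (I) Use the design (2.3) with $s=0$ and $t=T$. All the matrices are block diagonal, $A_{33}=1$, and

$$V_{33}\ge\frac12\Bigl(\frac{a(0)}{v(0)}+\frac{a(T)}{v(T)}\Bigr),\qquad\mathcal J_{33}=\frac12\Bigl(\frac{v(0)}{a(0)}+\frac{v(T)}{a(T)}\Bigr).$$

The product $V_{33}\mathcal J_{33}$ is at least 1. Keeping only one of its terms, we also get

$$\mathrm{eff}_T\le\frac{4v(0)a(T)}{a(0)v(T)}=16\,v(T)\,\frac{\omega(T)}{\omega(0)}.\tag{4.1}$$

Lemmas 2.1 and 2.2 give $\omega(T)/\omega(0)\le64\Gamma^2$.

(II) Take the nonrandomized score with $\omega=\min\{\Gamma^2,1/v\}$. For $\kappa=1/(2\Gamma)$ we have $2/\Gamma\le\kappa w\le\Gamma/2$. By (3.2), $\gamma(\psi)\le(1+\Gamma/2)^2/\Gamma\le\Gamma$. Further, $a=v\min\{1,\Gamma^2v\}$ and $\sigma^2=a^2/v\le a$. Hence $V\preceq A^{-1}$ and $A\succeq\min\{1,\Gamma^2v(T)\}\mathcal J$. ■

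**Example 4.1** For the $k$-Med estimator, (4.1) reads

$$\mathrm{eff}_T\le2e^{-T}(1+e^{-T})\qquad\text{for every }k.$$

The rescaled median with a single smoothing has $\sigma^2=a=\lambda^2=e^{-|t|}v$, so its $\mathrm{eff}_T$ is at least $e^{-T}$. It therefore has minimax sensitivity together with the best order of worst-case efficiency that this sensitivity permits.

## 5 Weighting

The design in Theorem 2.1 contains points of high leverage, so one might hope to avoid the bound by downweighting them. We now allow each point $x$ of a finite logistic design to have its own regular score, chosen with full knowledge of the design. The criterion $L$ is defined as before. We require the following of each weight $w_x$.

**(c4)** As $r\downarrow0$, $r^2w_x(r)\to0$, and $w_x(r)/w_x^*(r)\to1$ for some positive nonincreasing function $w_x^*$.

All the estimators tabulated in Section 1 satisfy (c4), also after multiplication by arbitrary positive factors depending on $x$ and $Q$.

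**Theorem 5.1** For every $1<c<2$ there is a finite logistic design, in a dimension depending on $c$, with the following property. For every assignment of regular scores satisfying (c4) and all sufficiently small $\varepsilon$, there are $\beta_0$ and $G$ such that

$$\inf\{L(\beta):\mathrm{MAE}(\beta)\le c\varepsilon\}>\inf L.$$

**Proof.** (I) Choose successively $z\in(c,2)$, a large integer $N$, a small $\eta>0$ and a large $R\ge2$ so that

$$(1-\eta)\Bigl(1-\frac1N\Bigr)(z-\eta)>c,\qquad \kappa\equiv(1-\eta)^2-(z-1)^2-2N\eta>0,\qquad z\Bigl(1-\frac\eta z\Bigr)^R<\eta.$$

The parameter has $N^2$ coordinates, namely $\theta_i$ and $\xi_{ij}$ for $1\le i,j\le N$, $i\ne j$. We specify the design points through their linear predictors. There are $N$ *main points*, with predictors $\theta_i$ and masses $(1-\eta)/N$. For each ordered pair $i\ne j$ there are two *anchors*, with predictors

$$\xi_{ij}\qquad\text{and}\qquad\xi_{ij}+\tfrac12(\theta_i-\theta_j/R).$$

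The anchors share the mass $\eta$ equally.

(II) Given the scores and $\varepsilon$, put $W_i=\varepsilon^2w_i^*(\varepsilon)/2$ for the $i$-th main point. By the symmetry of the design we may assume $W_1\le\dots\le W_N$. Call the pairs $(i,i+1)$ *active*. With $T=\ln(z\varepsilon)$, let the true parameter have

$$\theta_i=T-R^i\ln(2/\varepsilon),$$

with $\xi_{ij}=0$ for active pairs and $\xi_{ij}=-\Xi$ for the others. The constant $\Xi$ will be chosen last.

The true probabilities at the main points are at most $\varepsilon^2$, so $G$ can be chosen to make their contaminated probabilities exactly $\varepsilon$. At the anchors let $G_x$ be the true distribution.

By (1.5), the expected loss of the $i$-th main point at fitted probability $y\varepsilon$ is, up to a constant,

$$D_i(y)=\int_\varepsilon^{y\varepsilon}(r-\varepsilon)w_i(r)\,dr\ge0.$$

Condition (c4) gives, uniformly in $y$ as $\varepsilon\to0$,

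$$\begin{aligned}0\le D_i'(y)&\le2(y-1)W_i(1+o(1))&&\text{for }1\le y\le2,\\ D_i(y)&\ge(1-y)^2W_i(1-o(1))&&\text{for }0<y\le1.\end{aligned}\tag{5.1}$$

(III) Let $\beta=(\theta,\xi)$ satisfy $\mathrm{MAE}(\beta)\le c\varepsilon$. The remainders below are uniform in such $\beta$ and in $\Xi$. The true predictors of the active anchors lie in $[T/2,0]$, so their fitted predictors differ from the true ones by $O(\sqrt\varepsilon)$. Therefore

$$\theta_i-\theta_{i+1}/R=T(1-1/R)+O(\sqrt\varepsilon).$$

Define $s$ by $\theta_N=T-sR^N$. Downward induction gives $\theta_i=T-sR^i+O(\sqrt\varepsilon)$. Since $\pi(\theta_i)=O(\varepsilon)$,

$$y_i\equiv\pi(\theta_i)/\varepsilon=z\exp(-sR^i)(1+o(1)).$$

Some index $j\le N-1$ satisfies $\exp(-sR^j)<1-\eta/z$, for otherwise the first $N-1$ main points would give $\mathrm{MAE}>c\varepsilon$. Take the first such $j$. Then $y_i\ge z-\eta-o(1)$ for $i<j$, and the choice of $R$ gives $y_i\le\eta$ for $i>j$.

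(IV) We construct a competitor $\beta'$. Choose $s'$ with $\pi(T-s'R^N)=\varepsilon$ and put $\theta_i'=\theta_i+(s-s')R^i$. Keep the active coordinates $\xi_{i,i+1}$ and reset the other $\xi$-coordinates to $-\Xi$. The predictors of the active anchors do not change. At the main points we now have $y_N'=1$, and $1\le y_i'\le z+o(1)$ for $i<N$.

By (5.1), up to terms $o(W_N)$,

$$D_i(y_i')-D_i(y_i)\le\begin{cases}2\eta W_N&\text{if }i<j,\\(z-1)^2W_N&\text{if }i=j,\\0&\text{if }j<i<N,\\-(1-\eta)^2W_N&\text{if }i=N.\end{cases}$$

For small $\varepsilon$ the sum is at most $-\kappa W_N/2$. Fix such an $\varepsilon$.

It remains to consider the inactive anchors. They are uncontaminated, so their expected losses are minimal at their true predictors. Both their true predictors and their predictors under $\beta'$ lie within a distance of $-\Xi$ that is bounded independently of $\beta$ and $\Xi$. By (1.5) and $r^2w_x(r)\to0$, their excess losses under $\beta'$ tend to zero uniformly as $\Xi\to\infty$. For large $\Xi$, therefore,

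$$L(\beta')\le L(\beta)-\frac{(1-\eta)\kappa W_N}{4N}$$

for every $\beta$ with $\mathrm{MAE}(\beta)\le c\varepsilon$. Since $L$ is bounded below, the assertion follows. ■

**Remark 5.1** Unlike Theorem 2.1, this theorem concerns global minimization only. Neither theorem covers losses tuned to a known value of $\varepsilon$, and we do not know the best constant for such losses.

## References

[1] A. M. Bianco and V. J. Yohai (1996), Robust estimation in the logistic regression model. *Robust Statistics, Data Analysis, and Computer Intensive Methods*, 17–34. Lecture Notes in Statistics 109, Springer, New York.

[2] S. Chen, F. Koehler, A. Moitra and M. Yau (2020), Online and distribution-free robustness: regression and contextual bandits with Huber contamination. arXiv:2010.04157.

[3] C. Croux and G. Haesbroeck (2003), Implementing the Bianco and Yohai estimator for logistic regression. *Computational Statistics and Data Analysis*, **44**, 273–295.

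[4] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia and D. Xie (2026), Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

[5] X. He and D. G. Simpson (1993), Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Annals of Statistics*, **21**, 314–337.

[6] T. Hobza, N. Martín and L. Pardo (2017), A Wald-type test statistic based on robust modified median estimator in logistic regression models. *Journal of Statistical Computation and Simulation*, **87**, 2309–2333.

[7] T. Hobza, L. Pardo and I. Vajda (2008), Robust median estimator in logistic regression. *Journal of Statistical Planning and Inference*, **138**, 3822–3840.

[8] T. Hobza, L. Pardo and I. Vajda (2012), Robust median estimator for generalized linear models with binary responses. *Kybernetika*, **48**, 768–794.

[9] P. J. Huber (1964), Robust estimation of a location parameter. *Annals of Mathematical Statistics*, **35**, 73–101.

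[10] H. R. Künsch, L. A. Stefanski and R. J. Carroll (1989), Conditionally unbiased bounded-influence estimation in general regression models, with applications to generalized linear models. *Journal of the American Statistical Association*, **84**, 460–466.

[11] Y. Li, H. Han and K.-S. Jun (2026), Sign betting for misspecified regression: variance adaptivity and optimal approximation. arXiv:2610.20903.

[12] P. M. Long and R. A. Servedio (2010), Random classification noise defeats all convex potential boosters. *Machine Learning*, **78**, 287–304.

[13] J. A. F. Machado and J. M. C. Santos Silva (2005), Quantiles for counts. *Journal of the American Statistical Association*, **100**, 1226–1237.

[14] R. A. Maronna and V. J. Yohai (2019), Optimal robust estimators for families of distributions on the integers. arXiv:1911.03982.

[15] R. D. Martin, V. J. Yohai and R. H. Zamar (1989), Min-max bias robust regression. *Annals of Statistics*, **17**, 1608–1630.

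[16] S. Morgenthaler (1992), Least-absolute-deviations fits for generalized linear models. *Biometrika*, **79**, 747–754.

[17] W. K. Newey and J. L. Powell (1990), Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. *Econometric Theory*, **6**, 295–317.

[18] M. D. Reid and R. C. Williamson (2010), Composite binary losses. *Journal of Machine Learning Research*, **11**, 2387–2422.

[19] M. Valdora and V. J. Yohai (2014), Robust estimators for generalized linear models. *Journal of Statistical Planning and Inference*, **146**, 31–48.
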